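# The Price of a Predefined Order for Correlated Diagnostic Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical pathways usually list diagnostic tests in a fixed order and leave the physician to decide which to skip and when to stop. We ask how much this loses against a policy that chooses each test freely from the results so far. Suppose that the tests depend linearly on an $r$-dimensional patient state, with Gaussian or elliptical noise whose correlation structure is arbitrary but common to all patients. The distribution of the state, its link to the outcome and the nonnegative loss are unrestricted. We prove that a single order, determined by the measurement model and the costs, matches the predictive accuracy of every adaptive policy exactly, at no more than $28r$ times the expected cost. The factor does not depend on the number of tests, and linear growth in $r$ is necessary. For $r=1$ and Gaussian noise of fixed covariance, the worst-case ratio between the best ordered risk and the best adaptive risk is exactly $e$. The proof rests on a result about linear experiments with correlated errors: every family of test panels has at most $6r-1$ members whose union is at least as informative as each member in every direction. Without distributional assumptions, the worst-case ratio for $M$ tests is exactly $(M+1)/2$. Our main result establishes that a good order exists, and we do not claim an efficient algorithm for finding it.

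## 1. Introduction

Diagnostic tests consume money and time, and some carry risks of their own. Physicians therefore request them one after another and stop when further information is not worth its cost. Guidelines commonly fix the sequence in advance, which makes a pathway easy to write down, audit and learn from records. The best next test, however, may differ from one patient to another.

Liu, Zhou and Cai formalize such pathways as the *sequential lab test problem*. Tests come in a predefined order, any of them may be skipped, and a skipped test is lost for good. Their COST-Q algorithm learns the best policy of this form from informatively missing data. It is developed for two tests, and its direct extension to $M$ tests fits $2^M-1$ contrast functions. Zhou et al. (2026) give a doubly robust version that allows two tests to be taken in either order. These works control the error of estimation. They leave open how much the predefined order itself costs, an error that no amount of data removes.

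The main difficulty is that tests are correlated even among patients with the same condition. Two accurate tests may repeat each other. A test that is useless alone may become valuable by cancelling the noise of another. Information then neither adds across tests nor has diminishing returns.

Earlier work addresses related settings. Chernoff (1959) and Gan et al. (2021) study repeatable experiments with independent noise. Ghuge et al. (2021) show that a fixed order is within a constant factor of optimal for classifying a weighted sum of independent binary results. A recent preprint (arXiv:2612.09019) gives a finite example in which fixed orders with skipping are strictly suboptimal. Liang et al. (2022) consider Gaussian sources, a Gaussian prior and a scalar target. Under conditions on the prior covariance, they show that optimal acquisition does not depend on past results. Our upper bound for one Gaussian dimension builds on the same observation, that information then accrues at a known rate; see also Greenshtein (1996). For scalar measurements with *independent* noise, volumetric spanners provide $O(r)$ measurements that together dominate every single measurement (Hazan and Karnin, 2016; Bhaskara et al., 2023). Those arguments use the additivity of information.

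We show that, in linear models with arbitrarily correlated elliptical noise, the worst-case price of a predefined order is of order $r$, the dimension of the patient state. The number of tests plays no role. The upper bound uses no skipping and loses no accuracy. The lower bound allows skipping and an order tuned to the population. The main step extends volumetric spanners to correlated errors. We also determine the price when no model is assumed.

Section 2 sets up the problem, and Section 3 constructs the order. Section 4 states the guarantees, Section 5 draws consequences for COST-Q, and Section 6 concludes. The proofs are in the supplementary materials.

## 2. Problem Setup

There are $M$ tests. Test $j$ has result $X_j\in\mathbb R^{p_j}$ and cost $c_j>0$, and it can be performed once. We write $X=(X_1,\dots,X_M)$. A *panel* is a set $S$ of tests, with cost $c(S)=\sum_{j\in S}c_j$. Baseline information $X_0$ is free, and $Y$ is the outcome.

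At each step, a policy $d$ either selects a new test or stops with a prediction $m$. It may use $X_0$, the results so far and independent randomization. Its *record* consists of the tests selected, their results and $m$. For a loss $L\ge0$, its risk is

$$R(d)=\mathbb E\big[L(Y,m)+\text{cost of the tests performed}\big].$$

The prediction is optimized together with the policy. Let $R^*$ be the infimum of $R(d)$ over all policies. For an order $\sigma$ of the tests, we define two restricted infima:

1. $R_\sigma$ is taken over *ordered policies*, whose tests form a subsequence of $\sigma$. This is the sequential lab test problem.
2. $R_\sigma^{\rm stop}$ is taken over *stopping policies*, whose tests form an initial segment of $\sigma$.

Thus $R^*\le R_\sigma\le R_\sigma^{\rm stop}$. When $0<R^*<\infty$, the *price of order* is $\min_\sigma R_\sigma/R^*$.

**Assumption 1 (Measurement model)** *There are fixed matrices $A,V$, a function $\mu$, a state $\theta\in\mathbb R^r$ with $r\ge1$, and a noise vector $\xi\in\mathbb R^q$ such that*

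$$X=\mu(X_0)+A\theta+V\xi,$$

*and the conditional law of $\xi$ given $(X_0,\theta,Y)$ is invariant under orthogonal maps.*

We speak of the *Gaussian case* when $\xi\sim N(0,I)$ is independent of $(X_0,\theta,Y)$. The matrix $\Sigma=VV^\top$ may be singular, and the joint law of $(X_0,\theta,Y)$ is arbitrary. The assumption covers two standard families.

1. **Discriminant models.** Given $X_0$ and a class $y\in\{1,\dots,K\}$, the tests are multivariate normal or $t$, with centre $\mu(X_0)+\mu_y$ and scatter matrix proportional to $\Sigma$. We may take $r=K-1$. The binormal model with equal covariances (Su and Liu, 1993) is a Gaussian case with $r=1$.
2. **Index models.** We have $X=\mu(X_0)+\Omega^{1/2}Z$ with $Z$ spherical given $X_0$. The outcome depends on $X$ only through $X_0$ and $r$ linear combinations $B^\top X$, with any link (Li, 1991). Take $\theta$ to be the coordinates of $Z$ in the column space of $\Omega^{1/2}B$, and $\xi$ to be the remaining coordinates. Logistic regression on Gaussian features is a Gaussian case with $r=1$.

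The first simulation scenario of Liu, Zhou and Cai belongs to the first family, and the other two belong to the second. Throughout, we put

$$D=\begin{cases}1&\text{in the Gaussian case with } r=1,\\ 6r-1&\text{in the Gaussian case with } r\ge2,\\ 7r&\text{otherwise.}\end{cases}$$

## 3. Method

We first find, for each budget, one panel that can replace all panels within that budget. We then arrange these panels into an order. Finally, we convert an adaptive policy into a stopping policy by rotating the noise.

### 3.1 Step 1: One panel for each budget

Put $\omega=(\theta,\xi)$. After $\mu(X_0)$ is subtracted, each coordinate of $X$ equals $x^\top\omega$ for a row $x$ of $[A\ \ V]$. Let $E_S$ be the span of the rows that belong to $S$. Performing $S$ reveals the projection of $\omega$ onto $E_S$.

For a subspace $E$, let $C(E)$ be the upper left $r\times r$ block of the orthogonal projection onto $E$. If $\Sigma$ is nonsingular, then

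$$C(E_S)=I-(I+J(S))^{-1},\qquad J(S)=A_S^\top\Sigma_S^{-1}A_S .$$

Comparing the matrices $C(E_S)$ in the positive semidefinite order $\preceq$ is then the same as comparing the information matrices $J(S)$.

**Proposition 1 (Dominating union)** *For any $A,V$ and any nonempty family $\mathcal F$ of panels, there is a union $U$ of at most $6r-1$ members of $\mathcal F$ such that*

$$C(E_S)\preceq C(E_U)\qquad\text{for all }S\in\mathcal F.$$

*One member suffices when $r=1$. For every $r$, some families require $2r-1$ members.*

It matters that the comparison has no multiplicative slack. When tests are accurate, losing a fixed fraction of the information can multiply the error probability by an arbitrarily large factor.

We say that a subspace $F$ *covers* $E$ if

$$C(E)\preceq C(F)\quad\text{and}\quad \operatorname{rank}\{C(F)-C(E)\}\le\dim F-\dim E .$$

This is the form of the criterion of Hansen and Torgersen (1974) for comparing normal linear experiments with unknown variance.

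In the Gaussian case, we append to $\xi$ a further $2r+q$ independent standard normal coordinates, which the policy generates for free. We let $F_U$ be the sum of $E_U$ and the span of these coordinates. In all other cases, $F_U=E_U$.

**Proposition 2** *For every $B>0$ there is a panel $U(B)$ with $c(U(B))\le DB$ such that $F_U$ covers $E_S$ whenever $U\supseteq U(B)$ and $c(S)\le B$.*

### 3.2 Step 2: Ordering the tests

We use the geometric budgets of online bidding (Chrobak et al., 2008). For $\beta>1$ and $u\in[0,1)$, let

$$B_k=\beta^{k+u},\qquad U_k=\bigcup_{i\le k}U(B_i),\qquad k\in\mathbb Z .$$

These panels are nested, and they are empty for very negative $k$. The order $\sigma$ lists the tests by the first $k$ for which they belong to $U_k$, with any remaining tests at the end. Every $U_k$ is an initial segment of $\sigma$, and

$$c(U_k)\le \frac{\beta}{\beta-1}\,DB_k. \tag{1}$$

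### 3.3 Step 3: Emulating an adaptive policy

Let $\mathcal O$ be the group of orthogonal maps that act on $\xi$ and leave $\theta$ fixed. For $O\in\mathcal O$, the vector $O^\top\omega$ describes a patient with the same state and rotated noise. If $OE_S\subseteq F_U$, this patient's results on $S$ can be computed from the real results on $U$, because $x^\top O^\top\omega=(Ox)^\top\omega$. The next proposition lets us extend the rotation without changing results already reported.

**Proposition 3** *Let $E\subseteq E'$, let $F$ cover $E'$, and let $O\in\mathcal O$ satisfy $OE\subseteq F$. Then some $O'\in\mathcal O$ agrees with $O$ on $E$ and satisfies $O'E'\subseteq F$.*

The three propositions are proved in Supplement A.1.

### 3.4 Summary of the method

**Algorithm 1: Emulating $d$ along $\sigma$**

*Input:* A policy $d$ and the panels $U_k$. Start with $S=\emptyset$ and $O=I$.

*Step 1:* If $d$ stops, stop and issue its prediction. Otherwise, let $j$ be the test it requests and put $S'=S\cup\{j\}$.

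*Step 2:* Let $k$ be the least integer with $B_k\ge c(S')$. Continue along $\sigma$ until all of $U_k$ has been performed.

*Step 3:* Obtain $O'$ from Proposition 3 with $E=E_S$, $E'=E_{S'}$ and $F=F_{U_k}$. Fix one such choice for each sequence of requests.

*Step 4:* Give $d$ the result of test $j$ for $O'^\top\omega$. Replace $(S,O)$ by $(S',O')$ and return to Step 1.

We call the record that $d$ produces in this algorithm the *emulated record*.

## 4. Theoretical Results

### 4.1 The price of order under the measurement model

**Theorem 4 (Upper bound)** *Suppose that Assumption 1 holds.*

*(i) The order $\sigma$ constructed with $\beta=2$ and $u=0$ has the following property for every policy $d$. The triple of $X_0$, $Y$ and the emulated record has the same law as the triple of $X_0$, $Y$ and the record of $d$. The cost paid by Algorithm 1 is always at most $4D$ times the cost of the emulated record. In particular, for every nonnegative loss,*

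$$R_\sigma^{\rm stop}\le 4D\,R^*\le 28r\,R^* .$$

*(ii) For every policy $d$, some order admits a stopping policy with the same joint law of $(X_0,Y,m)$ and at most $eD$ times the expected cost. In particular, the price of order is at most $eD$.*

The order in (i) is built from $A$, $V$ and the costs. It therefore serves all prevalences, links and losses at once. Sensitivity, specificity and calibration are preserved exactly within every baseline subgroup.

Skipping and tuning the order cannot improve the dependence on $r$.

**Theorem 5 (Lower bound)** *For every $r\ge1$ and $\eta>0$, there is a problem in the Gaussian case of Assumption 1, with binary $Y$ and a multiple of the misclassification loss, whose price of order is at least $r+e-1-\eta$.*

The worst-case price under Assumption 1 thus lies between $r+e-1$ and $7er$. In the Gaussian case with $r=1$, it equals $e$.

### 4.2 The price of order for arbitrary distributions

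We now drop Assumption 1. A *node* of a policy is a nonempty sequence of tests with which its requests begin with positive probability. The number of nodes is the size of its flowchart.

**Theorem 6 (No model)** *Let $(X_0,X,Y)$ have any distribution.*

*(i) The price of order is at most $(M+1)/2$. For every $M\ge2$, problems with binary $Y$ and equal costs come arbitrarily close to this value.*

*(ii) If $d$ has $N$ nodes, some order admits an ordered policy that almost surely recovers the record of $d$ and performs each test with at most $\sqrt N$ times the probability that $d$ does. This factor cannot be improved when $N$ is a perfect square.*

For two tests, a well-chosen order therefore increases the risk by at most one half. For many tests, some structure is needed to keep the price bounded, even with a binary outcome.

## 5. Consequences for COST-Q

**Fewer regressions.** Backward Q-learning over stopping policies needs $M$ contrasts and $M+1$ prediction models. With skipping, it needs $2^M-1$ contrasts and $2^M$ models. Under Assumption 1 and along the order of Theorem 4(i), the smaller class is already within a factor $4D$ of the unrestricted optimum.

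**One-time panels.** Suppose that Assumption 1 holds and that $d$ never spends more than $B$. Algorithm 1 then works with $U(B)$ in place of every $U_k$. One panel of cost at most $DB$, common to all patients, is therefore as accurate as every such policy.

**Fitted models.** Suppose that $L\le L_{\max}$ and that the order is built from a fitted law satisfying Assumption 1. If this law is within total variation distance $\delta$ of the truth, the risk of any policy differs between the two laws by at most $(L_{\max}+\sum_jc_j)\delta$. Theorem 4(i) then gives

$$R^{\rm stop}_\sigma\le 4D\,R^*+(4D+1)\Big(L_{\max}+\sum_jc_j\Big)\delta$$

under the true law, however the fit handled the missing data.

## 6. Conclusion

For linear measurements with elliptical noise, the worst-case price of a predefined order is governed by the dimension of the patient state. The number of tests and the correlations among them do not affect the bound.

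Two questions remain. The best constant in Proposition 1 lies between $2r-1$ and $6r-1$, and we have not determined it for $r\ge2$. Our construction also searches over panels and uses a fixed point theorem. Even for $r=1$ it requires best subset selection, so an efficient version is likely to need conditions on $\Sigma$.

## References

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. *Advances in Neural Information Processing Systems*, 2023.

J.-F. Cai, Z. Xu, and Z. Xu. Interlacing polynomial method for the column subset selection problem. *International Mathematics Research Notices*, 2024.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3), 1959.

M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4), 2008.

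M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

K. Gan, S. Jia, and A. A. Li. Greedy approximation algorithms for active sequential hypothesis testing. *Advances in Neural Information Processing Systems*, 2021.

R. Ghuge, A. Gupta, and V. Nagarajan. Non-adaptive stochastic score classification and explainable halfspace evaluation. arXiv:2111.05687, 2021.

E. Greenshtein. Comparison of sequential experiments. *Annals of Statistics*, 24(1), 1996.

O. H. Hansen and E. N. Torgersen. Comparison of linear normal experiments. *Annals of Statistics*, 2(2), 1974.

E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *Journal of Machine Learning Research*, 17, 2016.

K.-C. Li. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 1991.

A. Liang, X. Mu, and V. Syrgkanis. Dynamically aggregating diverse information. *Econometrica*, 90(1), 2022.

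D. Liu, D. Zhou, and T. Cai. Optimizing the cost-benefit of diagnostic tests in clinical decision-making. Manuscript.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families III: sharper restricted invertibility estimates. *Israel Journal of Mathematics*, 247, 2022.

W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3, 1956.

J. Q. Su and J. S. Liu. Linear combinations of multiple diagnostic markers. *Journal of the American Statistical Association*, 88, 1993.

*When query order changes the cost of ranking from rounded summaries.* arXiv:2612.09019, 2026.

D. Zhou, Y. Zhang, D. Jin, Y. Zheng, L. Tian, and T. Cai. Cost-optimal sequential testing via doubly robust Q-learning. arXiv:2604.11165, 2026.

## A. Supplementary materials

### A.1 Proof of Propositions in Section 3

Let $x_t=(a_t,v_t)\in\mathbb R^r\times\mathbb R^q$, $t=1,\dots,n$, be arbitrary vectors. We first find a fractional design, in which measurement $t$ is observed through extra noise of precision $w_t$. A measurement receives weight only if its signal remains at least as uncertain as its noise.

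**Lemma 7 (Fractional design)** *For every $\varepsilon>0$ there are weights $w_t\ge0$ such that the matrix*

$$H=H_0+\sum_tw_tx_tx_t^\top,\qquad H_0=\operatorname{diag}(\varepsilon I_r,I_q),$$

*satisfies*

$$\sum_tw_t\,x_t^\top H^{-1}x_t\le2r \tag{2}$$

*and, for all $t$ and all $\omega=(\theta,\xi)$,*

$$(a_t^\top\theta)^2\le(\|v_t\|^2+\varepsilon)\,\omega^\top H\omega. \tag{3}$$

**Proof** Let $P$ be the projection onto the first $r$ coordinates. Put $s_t=Px_t$ and $n_t=x_t-s_t$, and define

$$f_t(w)=s_t^\top H^{-1}s_t-n_t^\top H^{-1}n_t=2s_t^\top H^{-1}x_t-x_t^\top H^{-1}x_t .$$

Consider the map on $[0,1/\varepsilon]^n$ that sends each $w_t$ to $w_t+f_t(w)$, truncated to $[0,1/\varepsilon]$. It is continuous, so Brouwer's theorem gives a fixed point. At this point, $w_t>0$ implies $f_t\ge0$, and $w_t<1/\varepsilon$ implies $f_t\le0$. Hence

$$\sum_tw_tx_t^\top H^{-1}x_t\le2\sum_tw_tx_t^\top PH^{-1}x_t=2\operatorname{tr}\{PH^{-1}(H-H_0)\}=2r-2\varepsilon\operatorname{tr}(PH^{-1}),$$

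which proves (2).

If $w_t<1/\varepsilon$, then $s_t^\top H^{-1}s_t\le n_t^\top H^{-1}n_t\le n_t^\top H_0^{-1}n_t=\|v_t\|^2$, and (3) follows from the Cauchy–Schwarz inequality. If $w_t=1/\varepsilon$, then

$$(a_t^\top\theta)^2=(x_t^\top\omega-v_t^\top\xi)^2\le(\varepsilon+\|v_t\|^2)\big\{w_t(x_t^\top\omega)^2+\|\xi\|^2\big\},$$

which again gives (3). ■

The next lemma is a column selection bound. Up to a constant, it follows from Cohen et al. (2016). We give a short proof by the barrier method of Batson et al. (2012), in the polynomial form used by Marcus et al. (2022) and Cai et al. (2024).

**Lemma 8 (Selection)** *Let $y_1,\dots,y_n$ be vectors in a Euclidean space with $\sum_t\|y_t\|^2\le\tau$, where $\tau>0$. For every integer $k\ge0$ there is a set $G$ of at most $k$ indices such that every $z$ orthogonal to $\{y_t:t\in G\}$ satisfies*

$$\sum_t\langle y_t,z\rangle^2\le\frac{\tau}{k+1}\|z\|^2 .$$

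**Proof** We select the indices one at a time. Let $\Gamma$ be the Gram matrix of the $y_t$ after the selected vectors have been projected out. Let $\rho_l$ be the roots of $p(z)=\det(I-z\Gamma)$, which are the reciprocals of the nonzero eigenvalues. After $i$ selections we maintain, with $b=i/\tau$,

$$\rho_l>b\ \text{ for all } l,\qquad\sum_l\frac1{\rho_l-b}\le\tau. \tag{4}$$

This holds for $i=0$. It implies $\rho_l\ge b+1/\tau$, which for $i=k$ is the claim.

Suppose that (4) holds with $i<k$. If $\Gamma$ has rank at most one, at most one more selection makes it zero, and we are done. Otherwise every root strictly exceeds $b'=b+1/\tau$. Put $\alpha_l=1/(\rho_l-b')$, so that $1/(\rho_l-b)=\alpha_l/(1+\alpha_l/\tau)$. The Cauchy–Schwarz inequality and (4) give

$$\Big(\sum_l\alpha_l\Big)^2\le\sum_l\frac{\alpha_l}{1+\alpha_l/\tau}\sum_l\alpha_l(1+\alpha_l/\tau)\le\tau\sum_l\alpha_l+\sum_l\alpha_l^2 .$$

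Therefore

$$-(\tau p'+p'')(b')=p(b')\Big\{\tau\sum_l\alpha_l-\Big(\sum_l\alpha_l\Big)^2+\sum_l\alpha_l^2\Big\}\ge0. \tag{5}$$

For each $t$ with $\Gamma_{tt}>0$, let $\Gamma^{(t)}$ be the Gram matrix after $t$ is also selected, and let $p_t$ be its polynomial. Since $\Gamma^{(t)}\preceq\Gamma$, all roots of $p_t$ exceed $b'$, and $p_t(b')>0$. The Schur complement formula gives $\Gamma_{tt}\det\Gamma^{(t)}_T=\det\Gamma_{T\cup\{t\}}$ for $t\notin T$. Expanding in principal minors, we obtain $\sum_t\Gamma_{tt}p_t=-p'$.

By (5), some $t$ therefore has $(\tau p_t+p_t')(b')\ge0$, that is, $-p_t'(b')/p_t(b')\le\tau$. Selecting it gives (4) for $i+1$. ■

Lemma 8 has a multiplicative error. To obtain exact domination, we apply it after centring the noise at its fitted value.

**Lemma 9 (Exact rounding)** *There is a set $G$ of at most $6r-1$ indices such that every $\omega=(\theta,\xi)$ orthogonal to $\{x_t:t\in G\}$ satisfies*

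$$|a_t^\top\theta|\le\|v_t\|\,\|\xi\|\qquad\text{for all }t=1,\dots,n.$$

**Proof** Fix $\varepsilon>0$ and take the weights of Lemma 7. Let $\bar A$ and $\bar V$ have rows $\sqrt{w_t}\,a_t^\top$ and $\sqrt{w_t}\,v_t^\top$. Put

$$\Phi(\theta,\xi)=\|\xi\|^2+\|\bar A\theta+\bar V\xi\|^2,\qquad Q=I+\bar V^\top\bar V .$$

The minimizer of $\Phi(\theta,\cdot)$ is $T\theta$ for some matrix $T$. Writing $\delta=\xi-T\theta$ and $h=\bar A\theta+\bar V\xi$, we have

$$\|\xi\|^2+\|h\|^2=\Phi(\theta,T\theta)+\delta^\top Q\delta. \tag{6}$$

Let $\mathcal R$ be the column space of $\bar A+\bar VT$, which has dimension at most $r$, and let $\Pi$ be the projection onto it. The pair $(\delta,h)$ lies in the space

$$\mathcal E=\{(\delta,h):h-\bar V\delta\in\mathcal R\},$$

which we equip with the squared norm $\delta^\top Q\delta+\|h\|^2$. Let $y_t\in\mathcal E$ represent the functional $(\delta,h)\mapsto h_t$. Then $\sum_t\|y_t\|^2$ is the trace on $\mathcal E$ of the quadratic form

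$$\|h\|^2=\|\Pi h\|^2+\|(I-\Pi)\bar V\delta\|^2\le\|\Pi h\|^2+\|\bar V\delta\|^2 .$$

The form $\|\Pi h\|^2$ has rank at most $r$ and is bounded by the squared norm, so its trace is at most $r$. The trace of $\|\bar V\delta\|^2$ is at most $\sum_tw_tv_t^\top Q^{-1}v_t$. Restricting the supremum in

$$x_t^\top H^{-1}x_t=\sup_{\omega\ne0}\frac{(x_t^\top\omega)^2}{\omega^\top H\omega}$$

to $\theta=0$ shows that $v_t^\top Q^{-1}v_t\le x_t^\top H^{-1}x_t$. With (2), we conclude that $\sum_t\|y_t\|^2\le3r$.

Apply Lemma 8 with $\tau=3r$ and $k=6r-1$ to obtain $G$. If $x_t^\top\omega=0$ for all $t\in G$, then $h_t=0$ for all $t\in G$. Hence $\|h\|^2\le\frac12(\delta^\top Q\delta+\|h\|^2)$, which means that $\|h\|^2\le\delta^\top Q\delta$. By (6), $\Phi(\theta,T\theta)\le\|\xi\|^2$. Applying (3) at the point $(\theta,T\theta)$ now gives

$$(a_t^\top\theta)^2\le(\|v_t\|^2+\varepsilon)(\varepsilon\|\theta\|^2+\|\xi\|^2).$$

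There are finitely many sets $G$, so one of them works along a sequence $\varepsilon\to0$. ■

**Proof [Proof of Proposition 1]** Take increasing finite subsets of $\bigcup_{S\in\mathcal F}E_S$ whose union is dense in every $E_S$. Apply Lemma 9 to each subset. For every selected vector, choose a member of $\mathcal F$ whose subspace contains it, and let $U$ be the union of these members. Some $U$ occurs infinitely often. For this $U$, continuity gives

$$|a^\top\theta|\le\|v\|\,\|\xi\|\quad\text{whenever }S\in\mathcal F,\ (a,v)\in E_S\text{ and }(\theta,\xi)\perp E_U. \tag{7}$$

Fix $z\in\mathbb R^r$. Let $(a,v)$ and $(\theta,\xi)$ be the projections of $(z,0)$ onto $E_S$ and $E_U^\perp$. Then

$$\|a\|^2+\|v\|^2=z^\top a=z^\top C(E_S)z,\qquad\|\theta\|^2+\|\xi\|^2=z^\top\theta=\|z\|^2-z^\top C(E_U)z .$$

By (7), $2a^\top\theta\le\|v\|^2+\|\xi\|^2$. Therefore

$$0\le\|z-a-\theta\|^2\le\|z\|^2-z^\top a-z^\top\theta=z^\top\{C(E_U)-C(E_S)\}z .$$

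When $r=1$, the quantities $C(E_S)$ are scalars, and a maximizing member suffices.

For the last claim, take unit vectors $a_1,\dots,a_{2r-1}$ forming a tight frame, so that $\sum_ta_ta_t^\top=(2-1/r)I$. Let test $t$ measure $a_t^\top\theta$ with independent standard normal noise, and let $\mathcal F$ consist of the singletons. If $t\notin U$, then $a_t^\top J(U)a_t\le1-1/r<1=a_t^\top J(\{t\})a_t$. Every member is therefore needed. ■

We next use the following fact. If the first $r$ coordinates of an orthonormal basis of $E$ form the rows of a matrix $W$, then $C(E)=W^\top W$. In particular, a subspace covers each of its own subspaces, and enlarging $F$ preserves the property of covering $E$.

**Proof [Proof of Proposition 2]** Apply Proposition 1 to $\mathcal F=\{S:c(S)\le B\}$. In the Gaussian case, $\dim F_U-\dim E_S\ge(2r+q)-(r+q)=r$, so the rank condition holds automatically.

Otherwise, add to the union a member of $\mathcal F$ that maximizes $\dim E_S$. Then add up to $r$ further members, each of which strictly increases $\dim E_U$. If $r$ such additions are possible, then $\dim E_U\ge\dim E_S+r$ for all $S\in\mathcal F$. If not, then $E_U$ contains every $E_S$. In either case $E_U$ covers every $E_S$, and at most $(6r-1)+1+r=7r$ members have been used. ■

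**Proof [Proof of Proposition 3]** Let $e_1,\dots,e_k$ be an orthonormal basis of the orthogonal complement of $E$ in $E'$. Let $f_1,\dots,f_l$ be one for the orthogonal complement of $OE$ in $F$. Let their first $r$ coordinates form the rows of $W_1$ and $W$, respectively. Since $C(OE)=C(E)$,

$$W^\top W-W_1^\top W_1=C(F)-C(E').$$

This matrix is positive semidefinite with rank at most $l-k$. It therefore equals $W_2^\top W_2$ for some $W_2$ with $l-k$ rows.

The matrix $W$ and the matrix obtained by stacking $W_1$ on $W_2$ have the same Gram matrix, so they differ by an orthogonal factor on the left. After a change of the basis $(f_i)$, we may assume that $f_i$ and $e_i$ have the same first $r$ coordinates for $i\le k$.

Now fix $\mathbb R^r\times\{0\}$ pointwise, apply $O$ on $E$, and send $e_i$ to $f_i$. This assignment preserves all inner products among the vectors involved. It extends to an orthogonal map $O'$, which has the required properties. ■

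### A.2 Proof of the upper bound

**Proof [Proof of Theorem 4]** Propositions 2 and 3 show that Algorithm 1 is well defined. The results passed to $d$ are computed from tests already performed, so the algorithm is a stopping policy along $\sigma$.

Condition on $(X_0,\theta,Y)$ and on the randomization of $d$. The conditional law of $\omega$ is invariant under $\mathcal O$. Let $S_i$ and $O_i$ be the values after $i$ requests, held constant once $d$ stops, and put $\omega_i=O_i^\top\omega$. Then

$$\omega_{i+1}=O_{i+1}^\top O_i\,\omega_i .$$

The orthogonal map $O_{i+1}^\top O_i$ fixes $E_{S_i}$ pointwise, so it preserves the projection onto $E_{S_i}$. By induction, the first $i$ emulated results and the next decision are those of $d$ run on $\omega_i$.

Partition the possible values of $\omega_i$ according to the first $i+1$ requests of $d$, with one further cell for stopping sooner. On the further cell, $\omega_{i+1}=\omega_i$. On each of the other cells, $O_{i+1}^\top O_i$ is a fixed element of $\mathcal O$. Membership in such a cell depends only on the projection onto its subspace $E_{S_i}$, so this element maps the cell onto itself.

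The map $\omega_i\mapsto\omega_{i+1}$ thus preserves every $\mathcal O$-invariant law. Hence $\omega_M$ has the same conditional law as $\omega$. The emulated record is the record of $d$ on $\omega_M$, which proves the equality of laws for every $\beta$ and $u$.

Let $c$ be the cost of the emulated record. If $c=0$, no test is performed. Otherwise the algorithm pays $c(U_k)$, where $k$ is least with $B_k\ge c$. For $\beta=2$ we have $B_k<2c$, and (1) gives $c(U_k)\le4Dc$. This proves (i).

For (ii), take $\beta=e$ and let $u$ be uniform on $[0,1)$. For fixed $c>0$, the variable $\log(B_k/c)$ is uniform on $[0,1)$, so $B_k$ has mean $(e-1)c$. The law of $c$ does not depend on $u$. By (1), the expected cost averaged over $u$ is at most $eD\,\mathbb E[c]$. Some value of $u$ does at least as well as the average. ■

### A.3 Proof of the lower bound

In the following construction, each patient usually needs one particular test, but a positive diagnosis requires all of them. An ordered policy cannot afford to skip until it has seen a test that rules the disease out.

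**Proof [Proof of Theorem 5]** Fix $\gamma>0$ and an integer $n\ge2$. We let a parameter $\tau$ tend to infinity, and constants in $O(\cdot)$ may depend on $r,n,\gamma$. For $i=1,\dots,n$, put

$$c_i=e^{\gamma(i-1)},\qquad t_i=\tau^i,\qquad\Lambda=\exp(\tau^{n+1}),$$

and define probabilities $p_i$ by $\sum_{i'\ge i}p_{i'}=1/c_i$.

*The problem.* For $g=1,\dots,r$, the baseline $X_0$ equals $(g,i)$ with probability $p_i/r$. Given this value, $Y=1$ with probability $e^{t_i/4}/\Lambda$, and $\theta$ is $Y$ times the $g$-th unit vector. The loss is $\Lambda\,\mathbb I(m\ne Y)$ for $m\in\{0,1\}$.

There are $M=rn$ tests. Test $(g,i)$ has group $g$, level $i$ and cost $c_i$. It reports the two numbers

$$\sqrt{t_i}\,\theta_g+Z_{g,i},\qquad\mathbf 1^\top\theta+M(Z'_{g,i}-\bar Z'),$$

where all $Z,Z'$ are independent standard normal variables and $\bar Z'$ is the average of the $Z'$. This is a Gaussian case of Assumption 1. The average of all second components equals $Y$.

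Fix $X_0=(g,i)$, and write $\mathbb P_y$ for the law given $Y=y$. For any $M-1$ second components, the squared Mahalanobis distance between the two classes is $(M-1)/M$. A panel $S$ that omits some test therefore has squared distance at most

$$v(S)=1+\sum_{i':(g,i')\in S}t_{i'} .$$

Its likelihood ratio has second moment at most $e^{v(S)}$. By the Cauchy–Schwarz inequality, any event $\mathcal A$ determined by $X_S$ and independent randomization satisfies

$$\mathbb P_y(\mathcal A)^2\le e^{v(S)}\,\mathbb P_{1-y}(\mathcal A),\qquad y=0,1. \tag{8}$$

*An adaptive policy.* Perform test $(g,i)$. If its first component is at most $\sqrt{t_i}/10$, predict $0$. Otherwise perform all tests and predict $Y$ without error. The expected loss is at most $e^{t_i/4}e^{-0.4t_i}\to0$, and the probability of performing all tests tends to zero. Hence

$$\limsup_{\tau\to\infty}R^*\le\sum_ip_ic_i=1+(n-1)(1-e^{-\gamma})\le1+\gamma n. \tag{9}$$

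*Ordered policies.* Fix an order $\sigma$. Performing all tests has risk $O(1)$, so it is enough to consider ordered policies with risk $O(1)$. For each baseline $(g,i)$, such a policy satisfies

$$\mathbb P_1(m=0)=O(e^{-t_i/4}),\qquad\mathbb P_0(m=1)=O(1/\Lambda).$$

Let $\mathcal A_b$ be the event that $b$ is the first position whose test is not performed. The event $\mathcal A_b\cap\{m=1\}$ does not depend on the result at position $b$. By (8),

$$\mathbb P_1(\mathcal A_b\cap\{m=1\})^2=O\big(\exp(n\tau^n-\tau^{n+1})\big).$$

It follows that $\mathbb P_1(\mathcal A_b)=O(e^{-t_i/4})$.

Let $a(g,i)$ be the first position holding a test of group $g$ and level at least $i$. For $b\le a(g,i)$, the event $\mathcal A_b$ depends only on the first $b-1$ results, for which $v(S)\le1+n\tau^{i-1}$. A second use of (8) gives

$$\mathbb P_0(\mathcal A_b)^2=O\big(\exp(n\tau^{i-1}-\tau^i/4)\big)\to0 .$$

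With probability tending to one, the policy thus performs all of the first $a(g,i)$ tests.

Let $\kappa_b$ be the cost at position $b$. Let $l_g(b)$ be the highest level of group $g$ before position $b$, or zero if there is none. We have $b\le a(g,i)$ exactly when $i>l_g(b)$. Therefore

$$\liminf_{\tau\to\infty}R_\sigma\ge\frac1r\sum_{b=1}^M\sum_{g=1}^r\kappa_b\,e^{-\gamma l_g(b)}\,\mathbb I(l_g(b)<n). \tag{10}$$

*Terms within a group.* A test that raises the highest level of its own group from $l$ to $l'$ contributes $e^{-\gamma}e^{\gamma(l'-l)}\ge e^{1-\gamma}\gamma(l'-l)$ to the double sum. This is the usual calculation for online bidding. Each group contributes at least $e^{1-\gamma}\gamma n$.

*Terms between groups.* Fix two groups $g\ne g'$, and follow $x=e^{\gamma l_g}$ and $y=e^{\gamma l_{g'}}$ along the order. While both levels are below $n$, a test that raises $x$ to $x'$ contributes, through its term for $g'$,

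$$e^{-\gamma}\frac{x'}{y}\ge e^{-\gamma}\int_x^{x'}\frac{2s}{s^2+y^2}\,ds=e^{-\gamma}\log\frac{x'^2+y^2}{x^2+y^2}.$$

The same holds with the groups exchanged. We start from $x=y=1$ and sum until one level reaches $n$. The pair then contributes at least $e^{-\gamma}(2\gamma n-\log2)$.

No term of (10) has been counted twice. There are finitely many orders, so (9) and (10) give

$$\liminf_{\tau\to\infty}\frac{\min_\sigma R_\sigma}{R^*}\ge e^{-\gamma}\,\frac{e\gamma n+(r-1)(\gamma n-\tfrac12\log2)}{1+\gamma n}.$$

Letting $n\to\infty$ and then $\gamma\to0$ yields $r+e-1$. ■

### A.4 Proof of the bounds for arbitrary distributions

**Proof [Proof of Theorem 6]** Fix a policy $d$, and include its randomization in $X_0$. Let $q_j$ be the probability that $d$ performs test $j$.

*Upper bound in (i).* Following Smith (1956), number the tests so that $q_j/c_j$ is nonincreasing. Perform them in this order, and stop as soon as $d$ can be run to completion on the results in hand. Test $j$ is performed only if $d$ needs some test $i\ge j$.

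For $j\le i$ we have $c_jq_i\le c_iq_j$, and hence $c_jq_i\le\sqrt{c_jq_jc_iq_i}$. The expected cost is therefore at most

$$\sum_{j\le i}c_jq_i\le\sum_{j\le i}\frac{c_jq_j+c_iq_i}2=\frac{M+1}2\sum_jc_jq_j .$$

The prediction is the same as that of $d$.

*Upper bound in (ii).* Label each node by its last test. Let $w_v$ be the probability of reaching node $v$, and let $T(v)$ be the set of labels of $v$ and its descendants.

We build the order from the front. Let $U$ be the set of tests not yet placed. Call a node a *frontier node* if its last test lies in $U$ and none of its earlier tests does. If there are no frontier nodes, the remaining tests are almost surely unused and may be placed arbitrarily. Otherwise, with sums over frontier nodes, put

$$\pi_j=\sum_{v\text{ labelled }j}w_v\le q_j,\qquad\alpha_j=\sum_{v:\,j\in T(v)}w_v .$$

Let $\mathcal P$ be the set of pairs $(i,j)$ such that some frontier node $v$ has label $i$ and $j\in T(v)$. Frontier nodes have disjoint subtrees, so $|\mathcal P|\le N$. By the Cauchy–Schwarz inequality,

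$$\sum_j\pi_j\alpha_j\le\sum_{(i,j)\in\mathcal P}\pi_i\pi_j\le\sqrt N\sum_j\pi_j^2 .$$

Some $j$ with $\pi_j>0$ therefore satisfies $\alpha_j\le\sqrt N\pi_j$. Place this test next.

When the turn of $j$ comes, the ordered policy replays $d$ until $d$ stops or reaches a frontier node $v$. It performs $j$ exactly when the latter occurs and $j\in T(v)$. By induction, every placed test that $d$ would request has almost surely been performed. The replay is thus possible, and the whole record is recovered at the end. Test $j$ is performed with probability $\alpha_j\le\sqrt Nq_j$.

*Sharpness.* Take $M\ge2$ tests of unit cost, with $X_0$ uniform on $\{1,\dots,M\}$ and $Y$ an independent fair bit. With probability $1-\delta$, independently of $(X_0,Y)$, test $X_0$ displays $Y$. Otherwise it displays the index of a uniformly chosen other test, and that test displays $Y$. All remaining tests are blank. The loss is $\Lambda\,\mathbb I(m\ne Y)$.

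The policy that performs test $X_0$ and follows the index when necessary makes no errors. It has risk $1+\delta$ and $N=M^2$ nodes, and $q_j=(1+\delta)/M$ for every $j$.

Fix an order and a deterministic ordered policy, which suffices for minimizing risk. Suppose that test $X_0$ is at position $t$, and follow the policy while all results are blank. If the first position it omits is some $b\le t$, then with positive probability $Y$ is displayed only at position $b$. On that event the policy errs with probability $1/2$.

For fixed $\delta$ and large $\Lambda$, an optimal ordered policy therefore omits none of these positions. It performs the first $t$ tests with probability at least $1-\delta$, and

$$R_\sigma\ge(1-\delta)\frac{M+1}2 .$$

Letting $\delta\to0$ shows that (i) is sharp.

Finally, for every value of $X_0$, the first test in the order is needed with positive probability. An ordered policy that almost surely recovers the record must always perform it. The ratio of probabilities for this test is $M/(1+\delta)\to\sqrt N$, which shows that (ii) is sharp. The case $N=1$ is immediate. ■
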